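# "Knowing-X" logics as normal modal logics: an undecidability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Wang showed that the conditional "knowing value" logic is a normal modal logic in disguise: in the presence of $K$, its non-normal operator is interdefinable with a normal binary diamond. They suggested treating other "knowing-X" logics similarly. We prove that no algorithm can tell when such a normal form exists. We expand the knowing value logic by finitely many operators of the form $\exists x\,K((\varphi\to c\in A_x)\wedge(\psi\to c\in B_x))$, each given by a finite table. Over arbitrary models and over S5 models, all these logics are decidable. Yet it is $\Sigma^0_1$-complete whether such a logic is definitionally equivalent, with the Boolean connectives fixed, to a normal polyadic modal logic. The arity of the diamonds needed has no computable bound. Undecidability carries over to fragments of polymodal K generated by connectives of depth one, and to finitely axiomatized non-iterative logics. In each case the finite signature is part of the input.

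## 1 Introduction

Logics of "knowing what", "knowing whether" and "knowing how" combine a choice of answer and a knowledge operator into one modality [14, 15]. Such modalities rarely obey the laws of normal modal logic, so their canonical models and bisimulations have often been found one logic at a time. A standard example is the logic $\mathbf{ELKv}^r$ of Wang and Fan [16], which builds on Plaza [12]. Besides $K\varphi$ it has formulas $\mathit{Kv}(\varphi,c)$, read as $\exists x\,K(\varphi\to c=x)$.

Gu and Wang [7] discovered that in this example the failure of normality depends on the choice of primitives. Let $\Diamond^c(\varphi,\psi)$ say that some accessible $\varphi$-world and some accessible $\psi$-world give different values to $c$. This is a normal binary diamond, and the two operators define each other:

$$\neg \mathit{Kv}(\varphi,c)\leftrightarrow\Diamond^c(\varphi,\varphi),\qquad \Diamond^c(\varphi,\psi)\leftrightarrow\neg K\neg\varphi\wedge\neg K\neg\psi\wedge\neg \mathit{Kv}(\varphi\vee\psi,c).\tag{1}$$

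The second equivalence is a shortened form of their reduction lemma. With this diamond, a completeness proof and a notion of bisimulation come from the standard theory [2]. Their paper ends by proposing similar treatments of other knowing-X logics. This raises two questions:

1. Given a knowing-X logic, can we determine whether it is a normal modal logic in disguise?
2. If it is, how many arguments do the hidden diamonds need?

One might expect a finite test, at least for operators of modal depth one that are described by finite tables. We show that there is none. The proof starts from the following idea.

**Observation.** *A true $n$-ary diamond has $n$ witnesses. If the diamond is definable in a language, then witnesses must remain available after every change of model that the language cannot detect.*

This suggests a game with $n$ tokens, in which one player makes undetectable changes and the other relocates the witnesses. Disguised normality then asks whether some number of tokens suffices. We show that finite tables can make the tokens run a counter machine.

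Our results are as follows.

- For expansions of $\mathbf{ELKv}^r$ by finitely many binary operators given by finite tables, disguised normality is undecidable over every frame class containing the finite clusters. It is $\Sigma^0_1$-complete over arbitrary models and over S5 models. One agent and one constant suffice.
- The least arity needed has no computable bound. Over arbitrary models and over S5 models, the problem becomes decidable once an arity bound is supplied.
- Undecidability also holds for fragments of polymodal K generated by finitely many binary connectives of depth one, and for logics with finitely many monotone binary connectives and finitely many non-iterative axioms.
- The two logics named at the end of [7] are not normal in disguise: knowing whether over arbitrary models, and knowing how with at least two actions.

Definitional equivalence asks for more than simulation. Kracht and Wolter [8] interpret every monotone monomodal logic in a normal bimodal one, but the new modalities need not be definable from the old one. Dvorkin [5] describes the unary normal operators definable in five particular logics. Ding and Yang [4] give a general theory of unary bundled modalities through neighbourhood semantics. Many properties of modal logics are known to be undecidable [3, Ch. 17], by proofs that encode computations in nested modalities. Here neither the operators nor the axioms involve nesting.

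Our game is modelled on the population control games of Bertrand et al. [1]. There the controller gives all tokens the same instruction, and the problem is decidable. Our controller may treat tokens individually. The device of restarting a counter machine on a fixed budget of tokens comes from Mayr's work on lossy counter machines [10].

Section 2 states the main theorem, and Section 3 gives a positive and a negative test for normality. Section 4 constructs the game, and Section 5 turns it into a logic. Section 6 contains applications, and Section 7 some open problems.

## 2 Operators given by finite tables

We work with one agent and one constant $c$. Let $D$ be a finite nonempty set of *sorts*. Values are elements of $D\times\mathbb N$, and $(d,i)$ has sort $d$. A *model* $\mathcal M=\langle S,\to,V,V_c\rangle$ is a Kripke model with a map $V_c:S\to D\times\mathbb N$. The sort of a world is the sort of its value. A *cluster* is a frame or model whose relation is universal.

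**Definition 2.1.** A *question* is a nonempty set $Q\subseteq\mathcal P(D)\times\mathcal P(D)$ that is closed downward in both coordinates. For a set $\mathcal Q$ of questions, the language $\mathbf{ELKv}^r(\mathcal Q)$ is

$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K\varphi\mid \mathit{Kv}(\varphi,c)\mid K_Q(\varphi,\varphi)\qquad(Q\in\mathcal Q).$$

Write $\|\varphi\|_s$ for the set of sorts of the successors of $s$ that satisfy $\varphi$. The modal clauses are:

$$\begin{array}{lcl}
\mathcal M,s\vDash K\varphi&\iff&\|\neg\varphi\|_s=\emptyset,\\
\mathcal M,s\vDash \mathit{Kv}(\varphi,c)&\iff&V_c\text{ is constant on the }\varphi\text{-successors of }s,\\
\mathcal M,s\vDash K_Q(\varphi,\psi)&\iff&(\|\varphi\|_s,\|\psi\|_s)\in Q.
\end{array}$$

List the maximal members of $Q$ as $(A_x,B_x)$, and let $c\in A$ say that the sort of $c$ is in $A$. Then $K_Q(\varphi,\psi)$ means

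$$\exists x\,K\big((\varphi\to c\in A_x)\wedge(\psi\to c\in B_x)\big).$$

So the agent knows an answer $x$ that fits $c$ in one way given $\varphi$, and in another way given $\psi$.

A formula is *flat* if it is a Boolean combination of modal operators applied to Boolean formulas. In finitely many variables there are finitely many flat formulas, up to Boolean equivalence inside and outside the operators.

**Definition 2.2.** Fix a class of frames. A formula $f(p_1,\dots,p_n)$ with no other variables is *normal* if, in each argument, the following are valid:

$$f(\dots,\bot,\dots)\leftrightarrow\bot,\qquad f(\dots,p\vee q,\dots)\leftrightarrow f(\dots,p,\dots)\vee f(\dots,q,\dots).$$

A set of such formulas *generates* the formulas built from atoms by its members and the Boolean connectives. A *normal presentation* is a finite set of normal formulas that generates every formula up to equivalence. Its *arity* is the largest arity of a member.

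Taking the members of a presentation as primitive diamonds gives a normal polyadic modal logic. Conversely, a definitional equivalence with such a logic, fixing the Boolean connectives, yields a presentation. The notion depends only on the set of valid formulas. Hence a change of semantics that keeps the logic cannot create a presentation.

By (1), $\mathbf{ELKv}^r$ has the presentation $\{\neg K\neg p,\ \Diamond^c(p,q)\}$.

A *machine* is a deterministic two-counter machine started with empty counters. Its halting problem is $\Sigma^0_1$-complete [11].

**Theorem 2.3.** *From a machine $M$ one can compute a finite set $D$ and a set $\mathcal Q_M$ of questions such that, over every frame class containing all finite clusters:*

1. *if $M$ halts, then $\mathbf{ELKv}^r(\mathcal Q_M)$ has a normal presentation consisting of flat formulas;*
2. *if $\mathbf{ELKv}^r(\mathcal Q_M)$ has a normal presentation of arity at most $n$, where $n\ge1$, then $M$ halts within $n$ steps.*

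**Corollary 2.4.** *Over any such frame class, it is undecidable, given $D$ and $\mathcal Q$, whether $\mathbf{ELKv}^r(\mathcal Q)$ has a normal presentation. In the positive instances, the least arity is not bounded by a computable function of $(D,\mathcal Q)$. Over arbitrary models and over S5 models, validity is decidable uniformly in $(D,\mathcal Q)$, and the existence of a presentation is $\Sigma^0_1$-complete.*

*Proof.* The theorem gives $\Sigma^0_1$-hardness. A computable bound on the arity would give one on halting times.

For decidability of validity, select successors as follows. For each subformula and each negated subformula, keep one witness of every sort that has one. For each false $\mathit{Kv}$-subformula, keep two witnesses with different values. Do this level by level in the unravelling, or once in an S5 cluster, and rename values within their sorts. The result is a model of computably bounded size.

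We can therefore enumerate and check all candidate presentations, together with candidate definitions of the finitely many primitive operators. ∎

Sections 3–5 prove Theorem 2.3.

## 3 Two tests for normality

We first make the undetectable changes precise.

**Definition 3.1.** A *coupling* is a set $\Theta\subseteq\mathcal P(D)\times\mathcal P(D)$ that contains $(\emptyset,\emptyset)$ and is closed under componentwise union. It *respects* a relation $E$ on $\mathcal P(D)$ if

$$(Y_1,\dots,Y_k)\in E\iff(Y'_1,\dots,Y'_k)\in E\qquad\text{whenever all }(Y_i,Y_i')\in\Theta.$$

A *match* is a coupling that respects emptiness and every $Q\in\mathcal Q$. For $R\subseteq D^k$, let $\langle R\rangle$ be the set of tuples $(Y_1,\dots,Y_k)$ such that $R$ meets $Y_1\times\dots\times Y_k$.

**Lemma 3.2 (Positive test).** *Let $\mathcal R$ be a finite set of relations on $D$. Suppose that a coupling is a match iff it respects $\langle R\rangle$ for all $R\in\mathcal R$. Then $\mathbf{ELKv}^r(\mathcal Q)$ has a flat normal presentation over all models.*

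*Proof.* Fix atoms $p_1,\dots,p_k$. Any two pointed models, with points $s$ and $s'$, determine the coupling

$$\{(\|\beta\|_s,\|\beta\|_{s'}):\beta\text{ is a Boolean formula in these atoms}\}.$$

If $s,s'$ agree on all $K\beta$ and $K_Q(\beta,\beta')$, this coupling is a match. They then agree on whether $(\|p_1\|,\dots,\|p_k\|)\in\langle R\rangle$, for each $k$-ary $R\in\mathcal R$. So this condition is expressed by a Boolean combination $f_R$ of those finitely many formulas. The definition of $\langle R\rangle$ makes $f_R$ normal.

Conversely, if $s,s'$ agree on all $f_R(\bar\beta)$, the coupling is a match by hypothesis. Hence $Kp_1$ and $K_Q(p_1,p_2)$ are equivalent to Boolean combinations of formulas $f_R(\bar\beta)$. Finally, add $\Diamond^c$ to recover $\mathit{Kv}$ by (1). ∎

The negative test must cover nested definitions, and also diamonds whose witnesses coincide with each other or with the current world.

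Let $z\in Y\subseteq D$. Call $R\subseteq Y^k$ *closed* if the following holds for every match $\Theta$ containing $(D,D)$ and $(\{z\},\{z\})$: whenever $(Y_i,Y_i')\in\Theta$ are pairs of subsets of $Y$ and $R$ meets $\prod_iY_i$, it also meets $\prod_iY_i'$.

**Lemma 3.3 (Negative test).** *Suppose that for $1\le k\le n$, every nonempty closed $R\subseteq Y^k$ contains $(z,\dots,z)$. Then there are two pointed finite clusters, with $\|p\|=Y$ and $\|p\|=\{z\}$ respectively, that agree on all formulas generated by formulas of arity at most $n$ that are normal over finite clusters.*

*Proof.* A *block of type $X$* is a set of worlds whose set of sorts is $X$ and on which $c$ takes at least two values. The *standard* block of type $X$ has one world for each value in $X\times\{0,1\}$. We use the following fact.

(∗) Let two finite clusters be partitioned into blocks, paired bijectively. Suppose that every atom is constant on the union of each pair, and that the pairs of types lie in one match. Then every formula is constant on the union of each pair.

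This follows by induction on formulas. For $K_Q$ use the match. For $\mathit{Kv}$, note that $\mathit{Kv}(\varphi,c)$ holds iff $\varphi$ holds on no block.

Call a block *idle* if all atoms are false on it. The identity coupling is a match. So if there is an idle block of type $D$, further idle blocks can be added or deleted without changing truth: merge them with it and apply (∗).

Let $\mathcal M$ consist of standard blocks $b_0,\dots,b_n$ of type $D$, a standard block $o$ of type $\{z\}$, and a standard block $y$ of type $Y$. Let $\mathcal M'$ be the same, except that $y$ has type $\{z\}$. In both, $p$ holds exactly on $o\cup y$ and the other atoms are false. By (∗), within either model every formula is constant on each $b_i$ and on $o\cup y$.

We show by induction that every generated formula holds on the same blocks in both models. It suffices to compare them at a world $t$ outside $y$. Consider the step for a normal $f$ of arity at most $n$. By normality, it suffices to treat valuations in which each variable $p_j$ of $f$ holds on exactly one block, the same in both models, and all other atoms are false. Some $b_i$ is then idle. Let $J$ be the set of those $j$ for which $p_j$ holds on $y$. If $J=\emptyset$, then $y$ is idle and we are done.

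Otherwise, take a partition $\pi$ of $J$ and nonempty sets $X_\gamma\subseteq Y$ for $\gamma\in\pi$. Replace $y$ by standard blocks of the types $X_\gamma$, and for $j\in\gamma$ let $p_j$ hold exactly on the block for $\gamma$. Let $F(\pi,\bar X)$ say that $f$ is then true at $t$. Put

$$R_\pi=\{\bar d\in Y^\pi: F(\pi,(\{d_\gamma\})_{\gamma\in\pi})\}.$$

We claim:

(∗∗) $F(\pi,\bar X)$ holds iff there are a partition $\rho$ refining $\pi$ and a tuple $\bar d\in R_\rho$ with $d_\delta\in X_\gamma$ whenever $\delta\subseteq\gamma$.

From left to right, split each new block into standard blocks of singleton type. By additivity, each $p_j$ with $j\in J$ can be restricted to one piece. Delete the unused pieces. From right to left, add an idle block of type $X_\gamma$ for each $\gamma$. For $j\in\gamma$, enlarge $p_j$ to the union of that block with the blocks for all $\delta\subseteq\gamma$. This union is a block of type $X_\gamma$, so monotonicity and (∗) give $F(\pi,\bar X)$.

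We must show that $F(\{J\},Y)$ iff $F(\{J\},\{z\})$. The implication from right to left follows from (∗∗). Assume $F(\{J\},Y)$. Then some $R_\pi$ is nonempty. Choose such a $\pi$ with as many classes as possible. For this $\pi$, (∗∗) says that $F(\pi,\bar X)$ holds iff $R_\pi$ meets $\prod_\gamma X_\gamma$. By (∗), $R_\pi$ is therefore closed. So it contains $(z,\dots,z)$, and (∗∗) gives $F(\{J\},\{z\})$. ∎

## 4 A token game

A *token game* has finite disjoint sets of *states* and *places*, and finitely many *rules*. A *clause* $y\to B$ has a *source* $y$ and a nonempty *target* $B$. Each rule consists of one *control clause*, formed from states, and finitely many *token clauses*, formed from places. Clauses of different rules are regarded as distinct objects.

A *position* consists of a state and finitely many tokens on places. In a round, Attacker chooses a rule whose control clause has the current state as source. For each token, he also chooses a clause of that rule whose source is the token's place. Defender then chooses the new state and the new place of each token from the respective targets.

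Attacker wins if a *failure state* is reached. A position is *safe* if he cannot force a win. Thus a safe position does not have a failure state, and every move from it has a safe reply.

**Lemma 4.1.** *From a machine $M$ one can compute a token game with two initial states and two failure states, in which no clause has a failure state as source and every control clause has at least two targets, such that:*

1. *if $M$ halts, then for some $N\ge1$ every position with an initial state and $N$ tokens is safe;*
2. *if $M$ does not halt within $n$ steps, then Attacker wins from every position with an initial state and at most $n$ tokens.*

*Proof.* We first turn $M$ into a program that conserves tokens. Its places are $\mathit{pool},\mathit{clock},a_1,a_2$. An instruction $\ell=(a,b,\ell^+,\ell^-)$ means: if $a$ is nonempty, move one token from $a$ to $b$ and go to $\ell^+$; otherwise go to $\ell^-$.

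The counters are kept in $a_1,a_2$. Increments take a token from the pool, and decrements return one. Before each simulated step, one token is moved from the pool to the clock. If a token is needed from an empty pool, the program goes to $\mathit{fail}$. When $M$ halts, three loops empty $a_1$, $a_2$ and the clock into the pool, and the simulation restarts.

If $M$ halts, then the program runs forever from a sufficiently large pool, say of $N$ tokens. Conversely, suppose that it runs forever from some configuration with at most $n$ tokens. Because of the clock, it restarts infinitely often. By the second restart all tokens are in the pool. The next simulation is then faithful and reaches the halting instruction, so $M$ halts within $n$ steps.

For the game, add places $u,v,w$, where $w$ collects wasted tokens. The states are $\mathit{init}$, $\mathit{fail}$, and $\ell,\ell_0,\ell_1,\ell_u,\ell_v$ for each instruction $\ell$. One rule leads from $\mathit{init}$ to the first instruction, with the clause $y\to\{\mathit{pool}\}$ for every place $y$. Each instruction $\ell=(a,b,\ell^+,\ell^-)$ contributes six rules.

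| Rule | Control clause | Token clauses |
|---|---|---|
| 1 | $\ell\to\{\ell_0,\ell_1\}$ | $a\to\{a,u\}$ |
| 2 | $\ell_0\to\{\ell^-\}$ | $a\to\{w\}$, $u\to\{w\}$ |
| 3 | $\ell_1\to\{\mathit{fail}\}$ | no clause with source $u$ |
| 4 | $\ell_1\to\{\ell_u,\ell_v\}$ | $u\to\{u\}$, $u\to\{v\}$ |
| 5 | $\ell_u\to\{\ell^+\}$ | $u\to\{b\}$, $v\to\{w\}$ |
| 6 | $\ell_v\to\{\ell^+\}$ | $v\to\{b\}$, $u\to\{w\}$ |

In each row, every place $y$ not named as a source has the clause $y\to\{y\}$.

For (1), Defender follows the program. If $a$ is empty she chooses $\ell_0$. Otherwise she chooses $\ell_1$ and moves exactly one token to $u$, so that rule 3 is unavailable. Under rule 4 she chooses the state that keeps this token. The play follows the infinite run and never fails.

For (2), Attacker has a choice only at the states $\ell_1$. If $u$ is empty he uses rule 3. Otherwise he uses rule 4, and if $u$ holds at least two tokens he sends at least one each way. A pass from one instruction to the next then either executes the instruction correctly or puts a token on $w$. Tokens never leave $w$ after the initial round. An infinite play would therefore end in an infinite run of the program with at most $n$ tokens, which is impossible. Since Attacker always has a move outside $\mathit{fail}$, he wins.

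Finally, replace every state by two copies. Copy each rule for both copies of its source, and put both copies of each target state into the target. This gives the required form and does not affect the strategies. ∎

## 5 From the game to a logic

Fix the game of Lemma 4.1, with initial states $\mathit{init}_0,\mathit{init}_1$ and failure states $\mathit{fail}_0,\mathit{fail}_1$.

One witness of a diamond will carry the state, and the others will serve as tokens. Whenever Attacker wins, the witness carrying the state is moved to a sort $z$, and play begins again with one witness fewer. If he always wins, Lemma 3.3 applies. If Defender can survive, her safe positions supply the relations for Lemma 3.2.

### 5.1 The operators

The set $D$ consists of:

- two special sorts $\star$ and $z$;
- all clauses $g$;
- all pairs $(g,y)$ with $y$ in the target of $g$;
- two further pairs, forming the set $I=\{(\varepsilon,\mathit{init}_0),(\varepsilon,\mathit{init}_1)\}$, where $\varepsilon$ is a new symbol.

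A clause *shows* its source, and a pair shows its second component. Let $C$ be the set of sorts showing a state, $T$ the set of those showing a place, and $F_j$ the set of those showing $\mathit{fail}_j$. For a clause $g$ put

$$\mathrm{In}(g)=\{g\}\cup\{\text{pairs showing the source of }g\},\qquad \mathrm{Out}(g)=\{(g,y):y\text{ is in the target of }g\}.$$

Put also $\mathrm{In}(z)=\mathrm{Out}(z)=\{z\}$. The sets $\mathrm{Out}(g)$ are nonempty and pairwise disjoint, and $g\in\mathrm{In}(h)$ iff $g=h$. The private element $g$ of $\mathrm{In}(g)$ will make it harmless to run a rule backwards.

The *key sets* are the sets $\mathrm{In}(g)$ and $\mathrm{Out}(g)$ for control clauses $g$. Each such $\mathrm{In}(g)$ shows a single state and has a private element, while each such $\mathrm{Out}(g)$ shows at least two states. It follows that

$$\text{key sets are pairwise incomparable, none contains }I\text{, and none is contained in }F_0\text{ or }F_1.\tag{2}$$

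A set $Y\subseteq D$ is *full* if $\star\in Y$. It is *low* if $Y\subseteq C\cup\{z\}$ and $I\not\subseteq Y$. It is *high* if it is neither. A high set thus meets $T$ or contains $I$.

**Definition 5.1.** Each *basic coupling* consists of all pairs of full sets together with one of the following collections.

- $\mathrm{Id}$: all pairs $(Y,Y)$.
- $\Theta_r$, for a rule $r$: the pairs $\big(\bigcup_{g\in\Gamma}\mathrm{In}(g),\ \bigcup_{g\in\Gamma}\mathrm{Out}(g)\big)$ for $\Gamma\subseteq r\cup\{z\}$.
- $\Theta_r^{-1}$: the converses of these pairs.
- $\mathrm{Reset}_{ij}$, for $i,j\in\{0,1\}$: the pair $(\emptyset,\emptyset)$, all pairs of high sets, and all pairs of nonempty sets $Y\subseteq F_i\cup\{z\}$, $Y'\subseteq F_j\cup\{z\}$.

Let $\mathcal Q_M$ be the set of all questions respected by every basic coupling.

Each of these is closed under unions, contains $(D,D)$ and $(\{z\},\{z\})$, and respects emptiness, fullness and lowness. The converse of a basic coupling is basic. The set $\mathcal Q_M$ is computable by finite search, and every basic coupling is a match for it.

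The questions "the first set is low" and "the first set is not full" belong to $\mathcal Q_M$. So every match respects lowness and fullness.

### 5.2 Long computations force large arity

*Proof of Theorem 2.3(2).* Suppose that $M$ does not halt within $n$ steps. We verify the hypothesis of Lemma 3.3 for $Y=D\setminus\{\star\}$.

Let $R\subseteq Y^k$ be nonempty and closed, with $k\le n$, and let $e$ be a pair showing the pool. The resets contain $(Y,\{e\})$, so $(e,\dots,e)\in R$. Choose a tuple in $R\cap\{z,e\}^k$ with as few entries $e$ as possible, and suppose that it has at least one.

Apply a reset with the pair $(\{e\},I)$ at one such entry, keeping the other entries fixed. We obtain a tuple in $R$ whose entries other than $z$ are pairs, showing an initial state and at most $n-1$ tokens.

Now follow Attacker's winning strategy. When he chooses a rule $r$ and a clause $g$ for each of these entries, apply $\Theta_r$ with the pairs $(\mathrm{In}(g),\mathrm{Out}(g))$, keeping the entries $z$ fixed. Closedness gives a new tuple in $R$, which shows a legal reply of Defender. After finitely many rounds, the entry showing the state lies in some $F_j$.

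Apply $\mathrm{Reset}_{jj}$ with $(F_j,\{z\})$ at that entry, $(Y,\{e\})$ at the tokens, and $(\{z\},\{z\})$ elsewhere. The result lies in $R\cap\{z,e\}^k$ and has fewer entries $e$, a contradiction. So $(z,\dots,z)\in R$.

The set $\{z\}$ is low and $Y$ is not. Hence the formula saying that $\|p\|$ is low distinguishes the two clusters of Lemma 3.3. It is therefore not equivalent to any formula generated by normal formulas of arity at most $n$. ∎

### 5.3 Halting computations give diamonds

Assume now that $M$ halts. Take $N$ from Lemma 4.1(1) and put $m=N+1$.

Call $R\subseteq D^k$ *stable* if every basic coupling respects $\langle R\rangle$. Since converses are basic, it is enough to check one direction: given $\bar d\in R$ and pairs $(Y_i,Y_i')$ of one basic coupling with $d_i\in Y_i$, find a member of $R$ in $\prod_iY_i'$. The unary relations $D$ and $\{\star\}$ are stable.

A *safe tuple* has one entry in $C$ and $N$ entries in $T$, in any order, and shows a safe position. Let $W\subseteq D^m$ consist of:

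- (W0) the tuples containing $\star$;
- (W1) the tuples in $T^m$;
- (W2) the tuples in $(T\cup I)^m$ containing both members of $I$;
- (W3) the safe tuples;
- (W4) the tuples $(g_1,\dots,g_m)$ of clauses such that $\prod_i\mathrm{Out}(g_i)$ contains a safe tuple.

**Lemma 5.2.** *The relation $W$ is stable and meets every product of $m$ high sets. It misses $Y^m$ iff $Y$ is low.*

*Proof.* Given $m$ high sets, choose a member of $T$ from each set that has one. The remaining sets contain $I$. If there are none, use (W1). If there is exactly one, use (W3) and Lemma 4.1(1). If there are more, use (W2).

Every tuple in $W$ contains $\star$, a member of $T$, or both members of $I$. Together with the previous paragraph and (W0), this proves the last assertion.

For stability, take $\bar d\in W$ and pairs $(Y_i,Y_i')$ as above. Every $Y_i'$ is nonempty. If one of the sets is full, use (W0). So assume that none is. For $\mathrm{Id}$, keep $\bar d$. For a reset, note that no $d_i$ lies in $F_0\cup F_1\cup\{z\}$. Hence all the sets are high, and the first paragraph applies.

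For $\Theta_r$, choose clauses $g_i\in r$ with $d_i\in\mathrm{In}(g_i)$ and $\mathrm{Out}(g_i)\subseteq Y_i'$.

- In case (W1), all $g_i$ are token clauses, and we stay in (W1).
- Case (W2) is impossible by (2), since $r$ has only one control clause.
- In case (W3), the $g_i$ form a legal move of Attacker. A safe reply gives a safe tuple in $\prod_i\mathrm{Out}(g_i)$.
- In case (W4), each $d_i$ is a clause, so $d_i=g_i$. The definition of (W4) supplies a safe tuple.

For $\Theta_r^{-1}$, choose $g_i\in r$ with $d_i\in\mathrm{Out}(g_i)$ and $\mathrm{In}(g_i)\subseteq Y_i'$. Only (W1) and (W3) can occur. The tuple $(g_1,\dots,g_m)$ then falls under (W1) or (W4), respectively. ∎

To apply Lemma 3.2, we need enough further stable relations to exclude all unintended matches.

An *anchor* is a low subset of $C$ contained in neither $F_0$ nor $F_1$. By (2), key sets are anchors. Let $A$ map the low subsets of $C$ to subsets of $D$. We call $A$ *admissible* if it is monotone, is empty on non-anchors, and satisfies the following condition for every rule $r$ with control clause $g$:

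$$Y\text{ meets }A(\mathrm{In}(g))\iff Y'\text{ meets }A(\mathrm{Out}(g))\qquad\text{for all non-full }(Y,Y')\in\Theta_r.\tag{3}$$

Put $k=m|D|$. A tuple $\bar x\in X^k$ *spells* $X$ if every member of $X$ occurs in it at least $m$ times. Every nonempty subset of $D$ can be spelled.

Let $H\subseteq D^{k+1}$ consist of the tuples $(\bar x,d)$ such that $d=\star$ or some $m$ distinct coordinates of $\bar x$ carry a tuple in $W$. It is stable because $W$ and $\{\star\}$ are. Define

$$R_A=H\cup\{(\bar x,d):\bar x\text{ spells an anchor }X\text{ and }d\in A(X)\}.$$

**Lemma 5.3.** *For admissible $A$, the relation $R_A$ is stable. If $U$ is low and $Y$ is not full, then $R_A$ meets $U^k\times Y$ iff $Y$ meets $A(U\cap C)$.*

*Proof.* The second assertion follows from monotonicity, since $H$ misses $U^k\times Y$ by Lemma 5.2.

For stability, let $\bar x$ spell an anchor $X$, let $d\in A(X)$, and take pairs $(Y_i,Y_i')$ of a basic coupling with $(\bar x,d)\in\prod_iY_i$. If one of the sets is full, choose $\star$ at that coordinate to get a tuple in $H$. So assume that none is. For $\mathrm{Id}$, keep the tuple.

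For $\mathrm{Reset}_{jj'}$, take a member of $X\setminus F_j$. It occurs at least $m$ times, always in high sets. By Lemma 5.2, the product of the corresponding $m$ partner sets meets $W$. So $H$ meets $\prod_iY_i'$.

For $\Theta_r$ with control clause $g$, the entries of $\bar x$ lie in $C$. Hence $X\subseteq\mathrm{In}(g)$ and $\mathrm{Out}(g)\subseteq Y_i'$ for all $i\le k$. By monotonicity $d\in A(\mathrm{In}(g))$, so $Y_{k+1}'$ meets $A(\mathrm{Out}(g))$ by (3). Spelling $\mathrm{Out}(g)$ in the first $k$ coordinates gives the required tuple. The case of $\Theta_r^{-1}$ is symmetric. ∎

Put $Q_A=\{(U,Y):R_A\text{ misses }U^k\times Y\}$. This is a question, and by stability it belongs to $\mathcal Q_M$.

**Lemma 5.4.** *A coupling $\Theta$ that respects emptiness, fullness, lowness and every $Q_A$ with $A$ admissible is contained in a basic coupling.*

*Proof.* Suppose first that for every low pair $(U,U')\in\Theta$, neither $U\cap C$ nor $U'\cap C$ is an anchor. The union of all low pairs belongs to $\Theta$. Its components lie in $F_0\cup F_1\cup\{z\}$, so it is again low. Its components therefore lie in $F_i\cup\{z\}$ and $F_j\cup\{z\}$ for some $i,j$. Hence $\Theta\subseteq\mathrm{Reset}_{ij}$.

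Otherwise, fix a low pair $(U,U')\in\Theta$ such that at least one of $X=U\cap C$ and $X'=U'\cap C$ is an anchor. By Lemma 5.3, for every admissible $A$,

$$Y\text{ meets }A(X)\iff Y'\text{ meets }A(X')\qquad\text{for all non-full }(Y,Y')\in\Theta.\tag{4}$$

Divide the anchors into classes: $\{\mathrm{In}(g),\mathrm{Out}(g)\}$ for each control clause $g$, and singletons otherwise. Order the classes linearly. First come the anchors properly contained in a key set, by size, then the key classes, and then the remaining anchors, by size. By (2), a proper inclusion between anchors always leads to a later class.

Fix a class. Let $A$ be empty on non-anchors and on earlier classes, and equal to $D$ on later classes. Any values on the fixed class then make $A$ admissible, provided that they satisfy (3) if it is a key class.

Apply this to the last class containing $X$ or $X'$, with value $D$ on that class. Then (4) for $(Y,Y')=(U,U')$ shows that both $X$ and $X'$ belong to it.

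If this class is a singleton, then $X=X'$, and we may choose $A(X)=\{d\}$ for any $d$. So (4) gives $\Theta\subseteq\mathrm{Id}$.

Otherwise it is the key class of a rule $r$ with control clause $g$. For $d\in D$ put

$$P_d=\bigcup\{\mathrm{Out}(h):h\in r\cup\{z\},\ d\in\mathrm{In}(h)\},\qquad P^d=\{h\in r\cup\{z\}:d\in\mathrm{Out}(h)\}.$$

Both $(\{d\},P_d)$ and $(P^d,\{d\})$ satisfy (3) as values of $(A(\mathrm{In}(g)),A(\mathrm{Out}(g)))$. For the first, use the disjointness of the sets $\mathrm{Out}(h)$. For the second, use $\mathrm{In}(h)\cap(r\cup\{z\})=\{h\}$. So if $X=X'$, we again get $\Theta\subseteq\mathrm{Id}$.

Suppose that $X=\mathrm{In}(g)$ and $X'=\mathrm{Out}(g)$. Let $(Y,Y')\in\Theta$ be non-full, and put $\Gamma=Y\cap(r\cup\{z\})$. By (4), $d\in Y'$ iff $Y$ meets $P^d$, so $Y'=\bigcup_{h\in\Gamma}\mathrm{Out}(h)$. By (4) again, $d\in Y$ iff $Y'$ meets $P_d$, so $Y=\bigcup_{h\in\Gamma}\mathrm{In}(h)$. Thus $\Theta\subseteq\Theta_r$. With $X$ and $X'$ interchanged, we get $\Theta\subseteq\Theta_r^{-1}$. ∎

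*Proof of Theorem 2.3(1).* Let $\mathcal R$ consist of $D$, $\{\star\}$, $W$ and all $R_A$ with $A$ admissible. It is finite.

Every match satisfies the hypothesis of Lemma 5.4. So does every coupling that respects all $\langle R\rangle$ with $R\in\mathcal R$, where lowness is handled by Lemma 5.2. Conversely, a coupling contained in a basic one is a match, and it respects all these $\langle R\rangle$ by stability. The two classes of couplings therefore coincide, and Lemma 3.2 applies. ∎

## 6 Applications

### 6.1 Fragments of K and non-iterative logics

Theorem 2.3 also holds without $\mathit{Kv}$: omit $\Diamond^c$ in Lemma 3.2. We can omit $K$ as well, since $\mathcal Q_M$ contains the question "the first set is empty". Write $\mathcal L_M$ for the resulting language.

**Corollary 6.1.** *Given finitely many agents and finitely many connectives of the form*

$$\bigvee_x\Big(\bigwedge_{i\in G_x}\Box_ip\ \wedge\bigwedge_{i\in H_x}\Box_iq\Big),$$

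*it is undecidable whether the fragment of polymodal K that they generate with the Booleans has a normal presentation.*

*Proof.* Use the sorts as agents, and put $\|\varphi\|_s=\{d:s\vDash\Diamond_d\varphi\}$. Then $K_Q(\neg p,\neg q)$ has the displayed form. The proof of Lemma 3.2 is unchanged. For the negative direction, turn a cluster into a polymodal model by letting $s\to_dt$ iff $t$ has sort $d$. This preserves the truth of all formulas of $\mathcal L_M$, so Section 5.2 applies. ∎

Next consider logics given by axioms and closed under tautologies, modus ponens, substitution and replacement of equivalents. Normal presentations are defined as before, with provability in place of validity. An axiom is *non-iterative* if it has no nested modalities. Lewis [9] proved that such a logic is decidable if it has finitely many axioms, all non-iterative.

**Theorem 6.2.** *Given finitely many non-iterative axioms for finitely many monotone binary connectives, it is undecidable whether the resulting logic has a normal presentation.*

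*Proof.* Use $\mathcal L_M$, with the monotone connectives $\neg K_Q$ as primitives. Put $e=2^{|D|}+1$. Let $\Lambda_M$ have as axioms the valid flat formulas in $e^2$ fixed variables. Up to Boolean equivalence these form a computable finite list. We claim that $\Lambda_M$ proves every valid flat formula $\theta$.

Let $\mathfrak B$ be the free Boolean algebra on the variables of $\theta$. If $\theta$ is unprovable, some truth assignment $v$ to the expressions $K_Q(\beta,\beta')$, with $\beta,\beta'\in\mathfrak B$, falsifies $\theta$ and satisfies all instances of the axioms over $\mathfrak B$.

Any list of at most $e^2$ members of $\mathfrak B$ can then be *realized*. By this we mean that its members $\beta$ can be given sets $[\beta]\subseteq D$ so that, reading joins as unions, $v$ agrees with membership in $Q$ on all joins of listed members. Otherwise the negation of the description of $v$ on these joins would be an instance of an axiom.

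Write $\beta\sim\beta'$ if, for every $\gamma\in\mathfrak B$, replacing $\beta\vee\gamma$ by $\beta'\vee\gamma$ in an argument of any $K_Q$ never changes $v$. This is a congruence for joins. An inequivalence is witnessed by two further elements, namely $\gamma$ and the other argument. So $e$ pairwise inequivalent elements could be realized together with their $e(e-1)$ witnesses. They would receive $e$ distinct subsets of $D$, which is impossible.

Hence we can realize a full set of representatives of the classes. Take a pointed model in which the successors satisfying an atom $\alpha$ of $\mathfrak B$ have exactly the sorts assigned to the representative of $\alpha$. Every $\beta$ is $\sim$-equivalent to the join of the representatives of its atoms. So this model agrees with $v$ and falsifies $\theta$, a contradiction. This proves the claim.

If $M$ halts, the normality laws and definitions obtained in Lemma 3.2 are valid and flat, so $\Lambda_M$ proves them. Conversely, $\Lambda_M$ is sound, so a presentation for it is also one for $\mathcal L_M$ over all models. This implies that $M$ halts. ∎

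### 6.2 Bounded arity

The unknown arity is essential to the undecidability in Corollary 2.4.

**Proposition 6.3.** *Over arbitrary models and over S5 models, it is decidable, given $D$, $\mathcal Q$ and $n$, whether $\mathbf{ELKv}^r(\mathcal Q)$ has a normal presentation of arity at most $n$.*

*Proof.* Over S5, every formula is equivalent to one of depth at most one. We can thus list the normal formulas of arity at most $n$ up to equivalence, and compute by saturation the two-variable formulas that they generate.

For arbitrary models, use *stars*, in which all successors of the root are dead ends. A flat formula is valid iff it holds at the roots of all stars. At dead ends, every formula is equivalent to a Boolean one.

Let $f$ be normal and let $E$ be a set of its argument positions. Evaluate $f$ at the root of a star, with $p_i$ true exactly at the root for $i\in E$, and false at the root for $i\notin E$. The result is expressed by a flat normal formula $f_E$ in the remaining variables. By additivity, at roots of stars,

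$$f(\bar\chi)\leftrightarrow\bigvee_E\Big(\bigwedge_{i\in E}\chi_i\wedge f_E(\beta_i:i\notin E)\Big),$$

where $\beta_i$ is the Boolean formula equivalent to $\chi_i$ at dead ends.

By induction, every generated formula is equivalent at such roots to a Boolean combination of atoms and formulas $f_E(\bar\beta)$. A primitive operator applied to atoms does not depend on the valuation at the root. So if a presentation exists, each primitive is equivalent over all models to a Boolean combination of the $f_E(\bar\beta)$. There are only finitely many presentations and definitions of this kind to check. ∎

### 6.3 Knowing how and knowing whether

In Wang's logic [13], models are labelled transition systems. The formula $\mathit{Kh}(\varphi,\psi)$ says that some finite sequence of actions, possibly empty, can be executed from every $\varphi$-state without getting stuck, and always ends in a $\psi$-state.

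**Proposition 6.4.** *The logic of knowing how with at least two actions has no normal presentation.*

*Proof.* Let $D=\{a,b,z,g\}$ and $Y=\{a,b,z\}$. Let $\mathcal Q$ consist of two questions about the first set: that it is contained in $\{a,z\}$ or in $\{b,z\}$, and that it omits $g$.

Turn any cluster into a transition system. One action leads from the worlds of sort $a$ or $z$ to all worlds of sort $g$. Another does the same from the worlds of sort $b$ or $z$. There are no other transitions. Then $\mathit{Kh}(\varphi,\psi)$ holds iff either $K(\varphi\to\psi)$ holds, or

$$\big(\|\varphi\|\subseteq\{a,z\}\text{ or }\|\varphi\|\subseteq\{b,z\}\big),\qquad g\in\|\top\|\qquad\text{and}\qquad g\notin\|\neg\psi\|.$$

So a normal presentation would translate into formulas of $\mathbf{ELKv}^r(\mathcal Q)$ that are normal over finite clusters.

For $d\in\{a,b\}$, the coupling generated by $(\{d\},\{z\})$, $(\{z\},\{z\})$, $(Y,Y)$ and $(D,D)$ is a match. These matches increase the number of entries $z$ in any tuple of a closed relation other than $(z,\dots,z)$. Hence Lemma 3.3 applies for every $n$. But $\mathit{Kh}(p,\neg p)$ distinguishes its two clusters. ∎

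The logic of knowing whether has the single modality $\mathit{Kw}\,\varphi$, interpreted as $K\varphi\vee K\neg\varphi$. Over reflexive models it defines $K$ [6], and so it has a normal presentation.

**Proposition 6.5.** *The logic of knowing whether over arbitrary models has no normal presentation.*

*Proof.* If all leaves of a star have the same valuation, its root satisfies the same formulas as a dead end with the root's valuation. Let $f$ be normal, and hence monotone. Its value at the root of any star lies between the values obtained by making all atoms false at the leaves and by making them all true there. These two values coincide. So on stars, $f$ is a truth function of its arguments at the current world. Every generated formula is then Boolean on stars, whereas $\mathit{Kw}\,p$ is not. ∎

## 7 Discussion and future work

For the knowing value operator, one extra argument restores normality. For the operators studied here, the number of arguments needed can exceed every computable bound. Over arbitrary models and over S5 models, a normal presentation can be found by search whenever it exists, but no algorithm can tell when to abandon the search.

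Our reduction lets both the sorts and the number of operators grow with the machine. We leave the following questions open.

- Is the problem still undecidable when only one binary operator is added to $\mathbf{ELKv}^r$?
- Is it decidable for depth-one operators that, like $\mathit{Kv}$, are first-order definable using only equality between values of one constant?
- Does Theorem 6.2 hold for a fixed signature, and in particular for one unary connective?
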